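\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\hM}{\overline{\lambda}_{\mathcal{H}}}
\newcommand{\hm}{\underline{\lambda}_{\mathcal{H}}}
\newcommand{\jM}{\overline{\lambda}_{\mathcal{J}}}
\newcommand{\nn}[1]{\lVert #1\rVert}

\title{A Short Stability Proof for Collaborative Spacecraft Servicing
under Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teams of servicing spacecraft must often approach a defunct spacecraft
using only partial relative position measurements. Nino, Patil, Petersen,
Phillips, and Dixon developed a distributed observer and a deep neural
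network controller for this task. They stated an explicit exponential
ultimate bound on the errors, derived by linearizing the network about its
weight estimates.

This work gives a shorter proof without linearization. The network output
is absorbed by the leakage in the adaptation law, and the unknown drift is
bounded in one step. For continuously differentiable drifts, bounded
disturbances, a connected graph, and a bounded, trackable target, the proof
yields an estimate of the original form under new gain conditions. Its
hypotheses can always be met by a choice of gains when the weight error is
measured from zero. The original constants are recovered under the
normalizations that the original derivation uses tacitly. The theorem also
holds exactly as printed, without these normalizations, but for a
degenerate reason: no network of the stated architecture satisfies its gain
condition.
\end{abstract}

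\section{Introduction}

In collaborative servicing, several spacecraft approach a target whose
dynamics are unknown. Each servicer may sense only some components of the
target's relative position, and none measures relative velocity. The
missing velocities can be reconstructed by a distributed observer with an
auxiliary filter (e.g., \cite{NPD}). The missing position components can be
recovered through communication when the sensors are jointly informative
(e.g., \cite{source,sheaves}).

Lyapunov-based deep neural networks (Lb-DNNs) compensate for unknown
dynamics by adapting all of their weights online (e.g., \cite{PLGD}). Since
a DNN is nonlinear in its weights, the customary analysis compares it with
an ideal network through a Taylor expansion. The remainder must then be
controlled by bounds on second derivatives (e.g., \cite{bounds}).

The work in \cite{source} combines these tools. Its main result,
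\cite[Theorem 1]{source}, is an explicit estimate of exponential
convergence to a ball.\footnote{All statements about \cite{source}, and all
of its equation numbers, refer to the arXiv version of January 2025. The
journal version has not been compared with it.} The proof evaluates the
drift at the observer state, replaces it with an ideal network, and
linearizes that network. Each step creates an error term, and the resulting
bound on the Lyapunov derivative couples twelve pairs of error signals.

This work keeps the controller and the Lyapunov function of \cite{source}
and removes all three steps. A network with zero weights has zero output,
so its output is at most a multiple of the norm of the weight estimate
$\hat\theta$. The leakage in the adaptation law dissipates
$\nn{\hat\theta}^{2}$ as well as the squared weight error, and therefore
absorbs that output. The drift no longer has to be matched to the network
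and is bounded directly. No approximation theorem, Taylor remainder, or
Hessian is needed, and seven pairs of signals remain.

Theorem~\ref{thm:general} gives the resulting estimate under the standing
assumptions of \cite{source} and explicit gain conditions.
Theorem~\ref{thm:source}(a) recovers the constants of \cite{source} by a
termwise comparison, under normalizations that are used in its proof but
omitted from its statement. Theorem~\ref{thm:source}(b) is the statement
exactly as printed, which turns out to be vacuous because one of its gain
inequalities never holds. Theorems~\ref{thm:general}
and~\ref{thm:source}(a) do not use that inequality, and
Section~\ref{sec:examples} shows that their hypotheses can be satisfied.

The ingredients are classical. The leakage is a distributed form of the
$\sigma$-modification \cite{IK}, and the identity applied to it is
polarization. The vanishing of a DNN at zero weights is used in \cite{CL},
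as the basis of a Taylor approximation. That stability proofs for neural
controllers may use little that is specific to neural networks was observed
in \cite{Ortega}.

\section{Notation and Preliminaries}

The symbol $\nn{\cdot}$ stands for the Euclidean norm of a vector and the
spectral norm of a matrix. The extreme eigenvalues of a symmetric matrix
$A$ are $\underline{\lambda}_{A}$ and $\overline{\lambda}_{A}$. Omitting an
agent index denotes the stacked vector, as in $e=(e_{1},\ldots,e_{N})$, or
the block diagonal matrix, as in
$\Gamma=\operatorname{blkdiag}(\Gamma_{1},\ldots,\Gamma_{N})$.

\subsection{Algebraic Graph Theory}

The servicers communicate over a fixed, simple, undirected graph
$\mathcal{G}$ on $\mathcal{V}=\{1,\ldots,N\}$, $N\ge2$, with edge set $E$,
neighborhoods $\mathcal{N}_{i}$, and Laplacian $\mathcal{L}$.

\subsection{Deep Neural Network Model}

The DNN of \cite{source} has input $\kappa\in\mathbb{R}^{6}$ and output
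$\Phi(\kappa,\theta)=\varphi_{k}\in\mathbb{R}^{3}$, where
\begin{equation}
\varphi_{0}=V_{1}^{\top}(\kappa,1),\qquad
\varphi_{j}=V_{j+1}^{\top}\phi_{j}(\varphi_{j-1}),\quad j=1,\ldots,k.
\label{eq:dnn}
\end{equation}
Each $\phi_{j}$ consists of $\mathtt{C}^{1}$ activations followed by the
constant $1$, which carries the biases. The vector
$\theta\in\mathbb{R}^{p}$ lists the entries of $V_{1},\ldots,V_{k+1}$. More
generally, a map $\Phi:\mathbb{R}^{6}\times\mathbb{R}^{p}\to\mathbb{R}^{3}$
is called \emph{admissible} if it is $\mathtt{C}^{1}$ and
$\Phi(\kappa,0)=0$ for all $\kappa$. Every network \eqref{eq:dnn} is
admissible.

\section{Problem Formulation}

\subsection{System Dynamics}

With $x_{j}\triangleq(q_{j},\dot q_{j})\in\mathbb{R}^{6}$, the target and
the servicers obey
\begin{equation}
\ddot q_{0}=f_{0}(x_{0}),\qquad
\ddot q_{i}=f_{i}(x_{i})+g_{i}u_{i}+\omega_{i},\quad i\in\mathcal{V}.
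\label{eq:plant}
\end{equation}
The following properties, on which the analysis in \cite{source} relies,
are standing hypotheses. The drifts $f_{0},\ldots,f_{N}$ are
$\mathtt{C}^{1}$, the known matrices $g_{i}=g(q_{i})$ are invertible, and
the disturbances are continuous in time and state with
$\nn{\omega_{i}}\le\overline{\omega}$ for some $\overline{\omega}>0$. The
orbital expressions for these terms are not used.

\begin{assumption}\label{as:target}
The target satisfies $\nn{q_{0}}\le\overline{q}_{0}$ and
$\nn{\dot q_{0}}\le\overline{\dot q}_{0}$ at all times.
\end{assumption}

\subsection{Control Objective}

The objective is to make the tracking errors $e_{i}\triangleq q_{0}-q_{i}$
small. Servicer $i$ has an output matrix $C_{i}\in\mathbb{R}^{m_{i}\times3}$
and a sensing indicator $b_{i}\in\{0,1\}$, and its measurements determine
\[
\eta_{i}\triangleq\sum_{j\in\mathcal{N}_{i}}(q_{j}-q_{i})
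+b_{i}C_{i}^{\top}C_{i}e_{i}.
\]

\begin{assumption}\label{as:graph}
$\mathcal{G}$ is connected, and the $b_{i}$ are not all zero.
\end{assumption}

\section{Control Design}

This section recalls the design of \cite{source}, which has positive gains
$k_{1},\ldots,k_{6}$ and symmetric positive definite learning rates
$\Gamma_{i}$.

\subsection{Lyapunov-based Deep Neural Network Function Approximation}

Servicer $i$ carries an admissible network $\Phi_{i}$ with weight estimate
$\hat\theta_{i}$. Given constant reference weights $\theta_{i}^{*}$, define
\[
\tilde\theta_{i}\triangleq\theta_{i}^{*}-\hat\theta_{i},\qquad
h_{i}\triangleq f_{0}-f_{i},\qquad
\varepsilon_{i}\triangleq h_{i}-\Phi_{i}(\cdot,\theta_{i}^{*}).
\]
In \cite{source}, the $\theta_{i}^{*}$ are ideal weights, chosen to make
$\varepsilon_{i}$ small. Here they may be any vectors that satisfy the next
assumption.

\begin{assumption}\label{as:weights}
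$\nn{\theta_{i}^{*}}\le\overline{\theta}$ for all $i\in\mathcal{V}$.
\end{assumption}

\subsection{Distributed Observer-based Control Design}

Let $\hat\eta_{i}$ and $\hat\zeta_{i}$ be the estimates of $\eta_{i}$ and
$\dot\eta_{i}$, and set $\tilde\eta_{i}\triangleq\eta_{i}-\hat\eta_{i}$ and
$\kappa_{i}\triangleq(\eta_{i},\hat\zeta_{i})$. With $\Phi_{i}$ and
$\Phi_{i}'\triangleq\nabla_{\theta}\Phi_{i}$ evaluated at
$(\kappa_{i},\hat\theta_{i})$, the filter, observer, controller, and
adaptation law are
\begin{equation}
\begin{aligned}
\dot\rho_{i}&=-(k_{3}+k_{4})\dot{\tilde\eta}_{i}
+(1-k_{3}^{2}-k_{3}k_{4})\tilde\eta_{i}-(k_{3}+k_{4}+k_{5})\rho_{i},\\
\dot{\hat\eta}_{i}&=\hat\zeta_{i},\\
\dot{\hat\zeta}_{i}&=\sum_{j\in\mathcal{N}_{i}}(g_{j}u_{j}-g_{i}u_{i})
-b_{i}C_{i}^{\top}C_{i}g_{i}u_{i}-(k_{3}^{2}-2)\tilde\eta_{i}
-(2k_{3}+k_{4}+k_{5})\rho_{i},\\
g_{i}u_{i}&=\Phi_{i}
+k_{2}\bigl(k_{1}\eta_{i}+\hat\zeta_{i}-k_{3}\tilde\eta_{i}-\rho_{i}\bigr),\\
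\dot{\hat\theta}_{i}&=\operatorname{proj}(\Theta_{i},\hat\theta_{i},\overline{\theta}),\\
\Theta_{i}&\triangleq\Gamma_{i}\Bigl(\Phi_{i}'^{\top}(\hat\zeta_{i}+k_{1}\eta_{i})
-k_{6}\hat\theta_{i}
-k_{6}\sum_{j\in\mathcal{N}_{i}}(\hat\theta_{i}-\hat\theta_{j})\Bigr).
\end{aligned}
\label{eq:design}
\end{equation}
The filter is implemented in integrated form, so it needs no velocity
measurement. The initial values of the filter and the observer are
arbitrary here.

By \cite[Lemma E.1]{KKK}, the projection is locally Lipschitz and keeps
$\hat\theta_{i}$ in a closed ball $\mathcal{B}$ about the origin, in which
it is initialized. This ball has radius $\overline{\theta}$ plus the width
of the smoothing layer. Under Assumption~\ref{as:weights}, the same lemma
gives
\begin{equation}
-\tilde\theta_{i}^{\top}\Gamma_{i}^{-1}\dot{\hat\theta}_{i}
\le-\tilde\theta_{i}^{\top}\Gamma_{i}^{-1}\Theta_{i}.
\label{eq:proj}
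\end{equation}

\subsection{Ensemble Analysis}

Define the matrices
\[
\HH\triangleq\mathcal{L}\otimes I_{3}
+\operatorname{blkdiag}(b_{i}C_{i}^{\top}C_{i}),\qquad
\JJ\triangleq(\mathcal{L}+I_{N})\otimes I_{p},
\]
so that $\eta=\HH e$ and $\underline{\lambda}_{\JJ}=1$, and the signals
\[
r\triangleq\dot e+k_{1}e,\qquad
\tilde r\triangleq\dot{\tilde\eta}+k_{3}\tilde\eta+\rho,\qquad
F_{i}\triangleq f_{0}(x_{0})-f_{i}(x_{i})-\omega_{i}.
\]
Then $\hat\zeta=\HH\dot e+k_{3}\tilde\eta-\tilde r+\rho$, and
\eqref{eq:plant} and \eqref{eq:design} give
\[
\ddot e=F-gu,\qquad gu=\Phi+k_{2}(\HH r-\tilde r),\qquad
\ddot{\tilde\eta}=\HH F+(k_{3}^{2}-2)\tilde\eta+(2k_{3}+k_{4}+k_{5})\rho.
\]
Substituting into the derivatives of $r$ and $\tilde r$ yields
\begin{equation}
\begin{aligned}
\dot e&=r-k_{1}e,\\
\dot r&=-(k_{2}\HH-k_{1}I)r-k_{1}^{2}e+k_{2}\tilde r+F-\Phi,\\
\dot{\tilde\eta}&=-k_{3}\tilde\eta+\tilde r-\rho,\\
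\dot{\tilde r}&=-\tilde\eta-k_{4}\tilde r+(k_{3}+k_{4})\rho+\HH F,\\
\dot\rho&=\tilde\eta-(k_{3}+k_{4})\tilde r-k_{5}\rho,\\
\Gamma^{-1}\Theta&=\Phi'^{\top}s-k_{6}\JJ\hat\theta,
\qquad s\triangleq\HH r+k_{3}\tilde\eta-\tilde r+\rho.
\end{aligned}
\label{eq:loop}
\end{equation}

\begin{defn}[Trackability, {\cite[Definition 1]{source}}]
The target is \emph{trackable} if
$\sum_{i\in\mathcal{V}}b_{i}C_{i}^{\top}C_{i}$ has rank $3$.
\end{defn}

\section{Stability Analysis}

Let $z\triangleq(e,r,\tilde\eta,\tilde r,\rho,\tilde\theta)$ and
$\mathcal{D}\triangleq\{\nn{z}\le\chi\}$, where $\chi>0$. Since
$\nn{(e,\dot e)}\le(1+k_{1})\nn{(e,r)}$, the expressions for $\eta$ and
$\hat\zeta$ show that $z\in\mathcal{D}$ places every $\kappa_{i}$ in
\[
\Omega\triangleq\bigl\{\kappa\in\mathbb{R}^{6}:
\nn{\kappa}\le\bigl(\hM(1+k_{1})+k_{3}+2\bigr)\chi\bigr\}.
\]
Let $L_{\Phi}$ bound every $\nn{\nabla_{\theta}\Phi_{i}}$ on
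$\Omega\times\mathcal{B}$. Let $L$ be a common Lipschitz constant of
$f_{0},\ldots,f_{N}$ on a compact set that contains $\Omega$ and all states
$x_{j}$ allowed by Assumption~\ref{as:target} and $z\in\mathcal{D}$. The
Lyapunov function is
\[
V\triangleq\tfrac12z^{\top}\operatorname{blkdiag}(I_{15N},\Gamma^{-1})z,
\qquad\lambda_{1}\nn{z}^{2}\le V\le\lambda_{2}\nn{z}^{2},
\]
where $\lambda_{1}\triangleq\frac12\min\{1,\underline{\lambda}_{\Gamma^{-1}}\}$
and $\lambda_{2}\triangleq\frac12\max\{1,\overline{\lambda}_{\Gamma^{-1}}\}$.

Set $Q\triangleq\overline{q}_{0}+\overline{\dot q}_{0}$,
$\ell\triangleq(1+k_{1})L$, $\nu\triangleq|1-k_{1}^{2}|+\ell$, and
\[
\overline{F}\triangleq\nn{h(0)}+\sqrt{N}(2LQ+\overline{\omega}),\qquad
d_{0}\triangleq\frac{\overline{F}^{2}}{2k_{2}\hm}
+\frac{\hM^{2}\overline{F}^{2}}{2k_{4}}
+\frac{k_{6}\jM}{2}\nn{\theta^{*}}^{2}.
\]
For a free parameter $\mu>0$, the gain conditions are expressed through
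\begin{align*}
\beta_{1}&=2k_{1}-\mu(\nu+\ell\hM),\\
\beta_{2}&=k_{2}(\hm-\mu)-2k_{1}-2\ell-\nu/\mu-\mu\hM(\ell+L_{\Phi})
-L_{\Phi}^{2}/k_{6},\\
\beta_{3}&=k_{3}(2-\mu L_{\Phi}),\\
\beta_{4}&=k_{4}-(k_{2}+2\ell\hM)/\mu-\mu L_{\Phi},\\
\beta_{5}&=2k_{5}-\mu L_{\Phi},\\
\beta_{6}&=k_{6}-L_{\Phi}(\hM+k_{3}+2)/\mu.
\end{align*}
Given $\lambda,d>0$, the initial set and the ultimate set are
\[
\mathcal{S}\triangleq\Bigl\{\nn{z}^{2}\le
\frac{\lambda_{1}}{\lambda_{2}}\chi^{2}-\frac{d}{\lambda}\Bigr\},\qquad
\mathcal{U}\triangleq\Bigl\{\nn{z}^{2}\le
\frac{\lambda_{2}}{\lambda_{1}}\frac{d}{\lambda}\Bigr\},
\]
and $\mathcal{U}$ lies in the interior of $\mathcal{S}$ exactly when
\begin{equation}
\chi>\sqrt{\frac{\lambda_{2}}{\lambda_{1}}\frac{d}{\lambda}}
\sqrt{\frac{\lambda_{2}}{\lambda_{1}}+1}.
\label{eq:chi}
\end{equation}

The positivity of $\HH$ is known (see \cite[Lemma 1]{source} and the
earlier work cited there). Its proof is included for completeness.

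\begin{lem}\label{lem:H}
If Assumption~\ref{as:graph} holds and the target is trackable, then
$\hm>0$ and $\hM\ge1$.
\end{lem}

\begin{proof}
The form
$v^{\top}\HH v=\sum_{\{i,j\}\in E}\nn{v_{i}-v_{j}}^{2}
+\sum_{i}b_{i}\nn{C_{i}v_{i}}^{2}$ is nonnegative. If it vanishes, then
connectivity makes all $v_{i}$ equal, and trackability makes their common
value zero. Each diagonal entry of $\HH$ is at least the degree of a node,
so $\hM\ge1$.
\end{proof}

\begin{thm}\label{thm:general}
Consider \eqref{eq:plant} and \eqref{eq:design} with admissible networks.
Suppose that Assumptions~\ref{as:target}--\ref{as:weights} hold and that
the target is trackable. Let $\mu>0$,
$0<\lambda\le\frac12\min_{j}\beta_{j}$, and $d\ge d_{0}$, and suppose that
\eqref{eq:chi} holds. Then every maximal solution with
$z(t_{0})\in\mathcal{S}$ exists for all $t\ge t_{0}$, remains in
$\mathcal{D}$, and converges exponentially to $\mathcal{U}$:
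\begin{equation}
\nn{z(t)}\le\sqrt{\frac{\lambda_{2}}{\lambda_{1}}}
\sqrt{\nn{z(t_{0})}^{2}\mathrm{e}^{-\frac{\lambda}{\lambda_{2}}(t-t_{0})}
+\frac{d}{\lambda}\Bigl(1-\mathrm{e}^{-\frac{\lambda}{\lambda_{2}}(t-t_{0})}\Bigr)}.
\label{eq:estimate}
\end{equation}
\end{thm}

\begin{proof}
Let $z\in\mathcal{D}$. The couplings among $\tilde\eta$, $\tilde r$, and
$\rho$ in \eqref{eq:loop} are skew-symmetric, so
\begin{equation}
\begin{aligned}
\dot V={}&-k_{1}\nn{e}^{2}-r^{\top}(k_{2}\HH-k_{1}I)r
-k_{3}\nn{\tilde\eta}^{2}-k_{4}\nn{\tilde r}^{2}-k_{5}\nn{\rho}^{2}\\
&+(1-k_{1}^{2})e^{\top}r+k_{2}r^{\top}\tilde r
+(r+\HH\tilde r)^{\top}F+W,
\end{aligned}
\label{eq:Vdot}
\end{equation}
where
$W\triangleq-r^{\top}\Phi-\tilde\theta^{\top}\Gamma^{-1}\dot{\hat\theta}$.

\emph{The network.} Since $\Phi_{i}(\kappa_{i},0)=0$, the mean value
inequality gives $\nn{\Phi}\le L_{\Phi}\nn{\hat\theta}$. Since
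$\theta^{*}=\tilde\theta+\hat\theta$,
\[
2\tilde\theta^{\top}\JJ\hat\theta
=\theta^{*\top}\JJ\theta^{*}-\tilde\theta^{\top}\JJ\tilde\theta
-\hat\theta^{\top}\JJ\hat\theta
\le\jM\nn{\theta^{*}}^{2}-\nn{\tilde\theta}^{2}-\nn{\hat\theta}^{2}.
\]
The last term absorbs the network output, because
$2L_{\Phi}\nn{r}\nn{\hat\theta}-k_{6}\nn{\hat\theta}^{2}
\le L_{\Phi}^{2}\nn{r}^{2}/k_{6}$. Hence \eqref{eq:proj} yields
\begin{equation}
2W\le\frac{L_{\Phi}^{2}}{k_{6}}\nn{r}^{2}+2L_{\Phi}\nn{s}\nn{\tilde\theta}
-k_{6}\nn{\tilde\theta}^{2}+k_{6}\jM\nn{\theta^{*}}^{2}.
\label{eq:network}
\end{equation}

\emph{The drift.} Comparing $f_{0}$ and $f_{i}$ with their values at the
origin gives
$\nn{F_{i}}\le\nn{h_{i}(0)}+2LQ+\overline{\omega}+L\nn{(e_{i},\dot e_{i})}$.
Thus $\nn{F}\le\overline{F}+\ell(\nn{e}+\nn{r})$, and completing squares
yields
\begin{equation}
\begin{aligned}
2(r+\HH\tilde r)^{\top}F\le{}&k_{2}\hm\nn{r}^{2}+k_{4}\nn{\tilde r}^{2}
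+\frac{\overline{F}^{2}}{k_{2}\hm}+\frac{\hM^{2}\overline{F}^{2}}{k_{4}}\\
&+2\ell\bigl(\nn{r}+\hM\nn{\tilde r}\bigr)\bigl(\nn{e}+\nn{r}\bigr).
\end{aligned}
\label{eq:drift}
\end{equation}

\emph{The estimate.} Substituting \eqref{eq:network} and \eqref{eq:drift}
into \eqref{eq:Vdot} yields
\begin{align*}
2\dot V\le{}&2d_{0}-2k_{1}\nn{e}^{2}
-\bigl(k_{2}\hm-2k_{1}-2\ell-L_{\Phi}^{2}/k_{6}\bigr)\nn{r}^{2}\\
&-2k_{3}\nn{\tilde\eta}^{2}-k_{4}\nn{\tilde r}^{2}-2k_{5}\nn{\rho}^{2}
-k_{6}\nn{\tilde\theta}^{2}\\
&+2\nn{e}\bigl(\nu\nn{r}+\ell\hM\nn{\tilde r}\bigr)
+2(k_{2}+\ell\hM)\nn{r}\nn{\tilde r}\\
&+2L_{\Phi}\bigl(\hM\nn{r}+k_{3}\nn{\tilde\eta}+\nn{\tilde r}+\nn{\rho}\bigr)
\nn{\tilde\theta}.
\end{align*}
Apply $2ab\le\mu a^{2}+b^{2}/\mu$ to each of the seven products of norms,
with $a$ the left norm. The squared norm of the $j$th block of $z$ then has
coefficient $-\beta_{j}$. Therefore
\[
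\dot V\le-\lambda\nn{z}^{2}+d\le-\frac{\lambda}{\lambda_{2}}V+d,
\]
and integration gives \eqref{eq:estimate} for as long as $z$ stays in
$\mathcal{D}$. For $z(t_{0})\in\mathcal{S}$, the right-hand side of
\eqref{eq:estimate} is strictly less than $\chi$, so $z$ never reaches the
boundary of $\mathcal{D}$. All closed-loop states are affine functions of
$(z,x_{0})$ and are therefore bounded, so the solution exists for all
$t\ge t_{0}$.
\end{proof}

The constants of \cite{source} are
$\lambda_{3}\triangleq\frac12\min_{j}\alpha_{j}$ and
\[
\delta\triangleq\frac{(\overline{\Delta}+B)^{2}}{k_{2}\hm}
+\frac{\hM^{2}(\mathtt{D}+B)^{2}}{2k_{4}}+k_{6}\jM\overline{\theta}^{2},
\qquad B\triangleq N\overline{\omega}+2LN^{2}Q,
\]
where
\begin{align*}
\alpha_{1}&=2-2\hM L_{\Phi}-4LN\hM(\hM+1),\\
\alpha_{2}&=k_{2}(\hm-1)-LN\bigl(k_{3}+2+(3+k_{1})(2\hM+1)\bigr)
-L_{\Phi}(1+\hM)-2,\\
\alpha_{3}&=2-L_{\Phi}-LN(\hM+1),\\
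\alpha_{4}&=k_{4}-k_{2}-LN\hM\bigl(k_{3}+3+(1+k_{1})(2\hM+1)\bigr)-L_{\Phi},\\
\alpha_{5}&=2k_{5}-LN(\hM+1)-L_{\Phi},\\
\alpha_{6}&=k_{6}-L_{\Phi}(k_{3}+3\hM+3).
\end{align*}
There, $\mathtt{D}$ bounds the $h_{i}$, and $\overline{\Delta}$ bounds the
sum of $\varepsilon$ and a Taylor remainder that vanishes at $z=0$. The
derivation in \cite[(49)--(55)]{source} tacitly sets $k_{1}=1$, passes from
$k_{3}\alpha_{3}$ to $\alpha_{3}$, and uses $\mathtt{D}$,
$\overline{\Delta}$, and $\overline{\theta}$ as bounds on stacked vectors.
These steps correspond to the normalizations
\begin{equation}
k_{1}=1,\quad k_{3}\ge1,\quad\nn{h(0)}\le\mathtt{D},\quad
\nn{\varepsilon(0)}\le\overline{\Delta},\quad
\nn{\theta^{*}}\le\overline{\theta}.
\label{eq:norm}
\end{equation}

\begin{thm}\label{thm:source}
Consider \eqref{eq:plant} and \eqref{eq:design}, and take
$(\lambda,d)=(\lambda_{3},\delta)$. Suppose that
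Assumptions~\ref{as:target}--\ref{as:weights} hold, the target is
trackable, $\lambda_{3}>0$, and \eqref{eq:chi} holds. Then
\eqref{eq:estimate} holds for all $z(t_{0})\in\mathcal{S}$ and
$t\ge t_{0}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The networks are admissible and \eqref{eq:norm} holds. In this
case, $\alpha_{1}$ may be omitted from the minimum that defines
$\lambda_{3}$.
\item[(b)] The networks have the form \eqref{eq:dnn}. This case is
\cite[Theorem 1]{source} as printed, and its hypothesis $\lambda_{3}>0$ is
never satisfied.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $\mu=1$. Then $\nu=\ell=2L\le LN$. The inequalities
$\alpha_{2}>0$ and $\alpha_{6}>0$ give $L_{\Phi}\le k_{2}\hm$ and
$L_{\Phi}\le k_{6}/2$. Comparing terms yields
\[
\beta_{1}\ge\alpha_{3},\qquad\beta_{3}\ge k_{3}\alpha_{3},\qquad
\beta_{j}\ge\alpha_{j}\quad(j=2,4,5,6),
\]
so $\lambda_{3}\le\frac12\min_{j}\beta_{j}$. Next,
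$\overline{F}\le\mathtt{D}+B$. Also,
$\nn{h(0)}\le\nn{\varepsilon(0)}+L_{\Phi}\nn{\theta^{*}}$ gives
$\overline{F}\le\overline{\Delta}+B+L_{\Phi}\overline{\theta}$, and hence
\[
\frac{\overline{F}^{2}}{2k_{2}\hm}
\le\frac{(\overline{\Delta}+B)^{2}+L_{\Phi}^{2}\overline{\theta}^{2}}{k_{2}\hm}
\le\frac{(\overline{\Delta}+B)^{2}}{k_{2}\hm}
+\frac{k_{6}\jM}{2}\overline{\theta}^{2}.
\]
Thus $d_{0}\le\delta$, and Theorem~\ref{thm:general} applies.

(b) The Jacobian of \eqref{eq:dnn} with respect to the three output biases
is $I_{3}$ at every point, so $L_{\Phi}\ge1$. By Lemma~\ref{lem:H},
$\alpha_{1}\le2-2\hM L_{\Phi}\le0$. Hence $\lambda_{3}\le0$, and the
assertion holds vacuously.
\end{proof}

The proof of case (a) also covers $0<k_{3}<1$ if $\alpha_{3}$ is replaced
by $k_{3}\alpha_{3}$, which is the coefficient obtained in
\cite[(54)]{source}.

\section{Examples}\label{sec:examples}

The two examples below describe the scope of the theorems and are not used
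in their proofs.

\subsection{Gain Selection}

Consider any system with admissible networks and a trackable target that
satisfies Assumptions~\ref{as:target} and~\ref{as:graph}, and take
$\theta^{*}=0$. Fix $k_{1}$, $k_{3}$, $k_{5}$, $\Gamma$, a number
$0<\lambda<\min\{k_{1},k_{3},k_{5}\}$, and radii $R,\epsilon>0$. Set
$d=\lambda\lambda_{1}\epsilon^{2}/\lambda_{2}$, and take $\chi$ so large
that \eqref{eq:chi} holds and $\mathcal{S}$ contains the ball of radius
$R$. This fixes $L$, $L_{\Phi}$, and $\overline{F}$ independently of
$k_{2}$, $k_{4}$, and $k_{6}$.

Choose $0<\mu<\hm$ so small that $\beta_{1},\beta_{3},\beta_{5}\ge2\lambda$.
Then choose $k_{6}$, $k_{2}$, and $k_{4}$, in that order, so large that
$\beta_{6},\beta_{2},\beta_{4}\ge2\lambda$ and $d_{0}\le d$. By
Theorem~\ref{thm:general}, every solution with $\nn{z(t_{0})}\le R$
converges exponentially to the ball of radius $\epsilon$. This applies in
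particular to the networks \eqref{eq:dnn}. The guarantee comes from
feedback and leakage, and it does not assert that the networks learn the
drift.

\subsection{Role of the Normalizations}

Let $\mathcal{G}$ be a path, and let the drifts, the disturbances, $q_{0}$,
and the networks be identically zero. Take $b_{i}=1$, $C_{i}=2I_{3}$,
$\Gamma=I$, $k_{2}=k_{5}=k_{6}=1$, and $k_{4}=2$. With $L=L_{\Phi}=0$ and
$\hm=4$, it follows that $\lambda_{1}=\lambda_{2}=\lambda_{3}=\frac12$ for
all $k_{1}$, $k_{3}$, and $\chi$. Since $\jM<5$, sufficiently small
$\mathtt{D}$, $\overline{\Delta}$, and $\overline{\omega}$ give
$\delta\le5\overline{\theta}^{2}$. For $k_{1}=k_{3}=1$, $\theta^{*}=0$, and
large $\chi$, all hypotheses of Theorem~\ref{thm:source}(a) hold.

In this system, \eqref{eq:estimate} is an equality at $t_{0}$, so it forces
$\dot V\le-\frac12\nn{z}^{2}+5\overline{\theta}^{2}$ at $t_{0}$. For large
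$\chi$, this inequality fails in each of the following situations:
\begin{itemize}
\item $k_{1}<\frac12$, and $e$ is large and is the only nonzero block of
$z$, so that $\dot V=-k_{1}\nn{z}^{2}$;
\item $k_{3}<\frac12$, and $\tilde\eta$ is large and is the only nonzero
block of $z$, so that $\dot V=-k_{3}\nn{z}^{2}$;
\item $N\ge11$, $\nn{\theta_{i}^{*}}=\overline{\theta}$ for all $i$, and
$z=(0,\ldots,0,\theta^{*})$, which is an equilibrium with
$\nn{z}^{2}=N\overline{\theta}^{2}$.
\end{itemize}
Hence none of the conditions on $k_{1}$, $k_{3}$, and $\theta^{*}$ in
\eqref{eq:norm} can simply be deleted from case (a).

\section{Conclusion}

The stability analysis of the servicing controller in \cite{source} reduces
to one energy identity, one bound on the network, and one bound on the
drift. Because the leakage absorbs the network output, the network does not
have to be linearized. The argument recovers the original constants under
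the normalizations \eqref{eq:norm}, and it replaces an unsatisfiable gain
condition with conditions that can be met.

\end{document}
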